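\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Pc}{\mathfrak{P}_n}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Exact sampling of conditioned random walks\\ when the law of the steps is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random walk conditioned on a rare final event can be simulated exactly, over its whole length $n$, by a procedure which does not know the law of the steps and only receives independent draws from it. For bounded steps the number of draws is linear in $n$. We find the optimal constant, which equals $1$ in the range of moderate deviations. Estimating the probability $P_n$ of the event is much harder, and takes order $n\log(1/P_n)$ draws. For smooth statistics of a vector mean, the cost of exact sampling is linear when the event has one nondegenerate dominating point and quadratic when it has several.
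\end{abstract}

\tableofcontents

\section{Introduction and notation}

The ideal law for the Importance Sampling (IS) estimation of a small probability is the law of the sample conditioned on the rare event. The same law describes how the event takes place. It is commonly regarded as out of reach, because its density involves the probability under study. We show that it can be simulated exactly from a number of draws which is far too small to reveal that probability.

Let $X_1,\dots,X_n$ be i.i.d.\ with law $p$ and sum $S_n$. The benchmark event is
\begin{equation}\label{event}
\En:=\{S_n\ge na\}.
\end{equation}
Write $P_n$ for its probability and $\Pc$ for the law of $(X_1,\dots,X_n)$ given $\En$. Crude rejection produces $\Pc$ from $n/P_n$ draws on average. Broniatowski and Ritov \cite{BR} proposed to imitate $\Pc$ on its first $k$ steps, with $n-k\to\infty$, by twisting $p$ anew after each step. Their scheme uses the density and the Laplace transform of $p$. They observe that twisted laws are hard to simulate, and that obtaining them from draws of $p$ forces a truncation, hence a bias. These remarks lead to a basic question. How many draws from $p$ does one conditioned path require, and what must be known about $p$?

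A \emph{sampler} is a randomized procedure which reads independent draws from $p$, stops after $\tau$ of them, and returns $n$ points. It is given $n$, the event, and a set $\X$ which carries $p$. It is not given $p$. It is \emph{exact} if, for every law $p$ on $\X$ with $P_n>0$, it stops almost surely and its output has law $\Pc$. Its \emph{cost} is $E_p\tau$.

Put $\Phi(\theta):=Ee^{\theta X_1}$ and $\pi_\theta(dx):=e^{\theta x}p(dx)/\Phi(\theta)$, and let $\theta_n$ give this twisted law the mean $a=a_n$. Under the conditions stated in Sections 3 and 4, the answers are as follows.

\begin{enumerate}
\item On $\X=[-b,b]$ the optimal cost is asymptotically $ne^{\theta_nb}/\Phi(\theta_n)$. An exact sampler comes within any factor $1+\varepsilon$ of this value. No sampler improves on it at any single $p$, even if a vanishing error is allowed (Theorem \ref{main}). For moderate deviations, $(1+\varepsilon)n$ draws suffice.
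\item If no bound on the steps is known, no exact sampler ever improves on crude rejection (Theorem \ref{lower}). Under the hypotheses of \cite{BR}, however, $(1+\varepsilon)n$ draws give the whole path with an error smaller than any power of $1/n$ (Corollary \ref{cramer}).
\item Estimating $P_n$ within a constant factor takes order $n\log(1/P_n)$ draws, that is $n^2$ for large deviations. We also find the smallest asymptotic variance of an unbiased estimate (Theorem \ref{estim}).
\item Any symmetric event whose probability is stable under changes of a few observations can be sampled exactly at cost $O(n^2)$ (Theorem \ref{general}). For events defined by a vector mean, convex or not, the number of dominating points decides between the orders $n$ and $n^2$ (Theorem \ref{dichotomy}).
\end{enumerate}

All the samplers rest on one device. A pool of draws is split into $n$ kept and $m$ discarded ones. The probability of a split is the desired weight of the kept part, times a function of the discarded part alone. That function integrates out, so the output is exact whatever it is. We use it to replace the unknown normalizing constant by a bound computed from the discarded draws.

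The cost counts draws only. Theorems \ref{general}, \ref{main} and \ref{dichotomy} use suprema which we do not claim to compute quickly. For the event (\ref{event}), Proposition \ref{time} gives a version which runs in polynomial time.

\medskip
We use the following notation. A \emph{pool} is a list $W$ of $N=n+m$ points. A \emph{split} $(x,D)$ of $W$ assigns $n$ of its entries to $x$ and the others to $D$, and $\langle\cdot\rangle_W$ is the average over the $\binom Nn$ splits. The sum of the entries of $x$ is $S_x$. The empirical laws of $W$ and $D$ are $L_W$ and $L_D$, and $\|\cdot\|$ is the Kolmogorov distance. The standard normal density is $\nn$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Suprema of Borel functions over a Polish space are universally measurable, which is all we need. Finally set
\[
f(s):=e^{-s}\one_{\{s\ge0\}},\qquad y_k(u):=E_{\pi_\theta}f(\theta(S_k-u)),
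\]
so that for $\theta>0$
\begin{equation}\label{twist}
P(S_k\ge u)=\Phi(\theta)^ke^{-\theta u}y_k(u).
\end{equation}

\subsection{Conditioning when the law is known}

Diaconis and Freedman \cite{DF} compared the first steps of a conditioned walk with i.i.d.\ twisted variables. The long run approximation of \cite{BR} was developed by Broniatowski and Caron \cite{BC}. Blanchet, Leder and Glynn \cite{BLG} obtained a bounded relative error for $P_n$ by state-dependent twisting. Exact conditional samples can be produced by rejection after a change of measure \cite{DL}, or by the divide-and-conquer method of Arratia and DeSalvo \cite{AD}. These methods evaluate densities, Laplace transforms or convolutions of $p$.

From \cite{DF,BR} we take the principle that twisting changes the law of the path only through its end value. It allows us to use a value of $\theta$ estimated from the draws without creating any bias.

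\subsection{Simulation from an unknown law}

Exact simulation from an unknown law is the subject of Bernoulli factories \cite{KO,NP,Hu}. On a finite set $\Pc$ is a rational function of $p$, and such functions are treated by Morina, \L atuszy\'nski, Nayar and Wendland \cite{MLNW}. Lee, Doucet and \L atuszy\'nski \cite{LDL} simulate Feynman--Kac path measures exactly, at a cost quadratic in the length under mixing conditions. These are the closest results known to us. Selecting from a pool according to weights is the idea of importance resampling, and the use of an unbiased random normalizing constant is that of pseudo-marginal methods \cite{AR}. The effect of finite input data on estimates of $P_n$ is studied by Huang, Lam and Liu \cite{HLL}.

For bounded steps there is also an elementary method. Estimate $\theta_n$, produce $n$ twisted steps by rejection, and accept them with probability $f(\theta(S_n-na))$. Its cost is of order $\theta_nn^{3/2}$. The excess factor $\theta_n\sqrt n$ is the one which \cite{BR} set out to reduce in the variance of classical IS. Theorem \ref{main} removes it from the cost of sampling.

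\medskip
Section 2 contains the general construction and the lower bounds. Section 3 treats random walks, and Section 4 other statistics. Two proofs are placed in the Appendix.

\section{Conditioning through a pool of draws}

\subsection{Three basic lemmas}

The first lemma collects known facts on sampling without replacement. Parts (a) and (b) follow from Theorems 1 and 4 of Hoeffding \cite{Ho}, with a union bound for (b). Part (c) is due to H\"oglund \cite{Hg}.

\begin{lemma}\label{facts}
Let $(x,D)$ be a uniform split of a pool $W$, with real entries in (b) and (c).

(a) If $J$ counts the entries of $x$ among $n$ fixed positions, then $Ez^J\le\exp(n^2(z-1)/N)$ for $z\ge1$.

(b) $P(\|L_D-L_W\|>\delta)\le2Ne^{-2m\delta^2}$.

(c) Let $L_W$ have mean $\mu_W$, variance $\sigma_W^2>0$ and third absolute central moment $\beta_W$, and put $\ell:=\sqrt{nm/N}$. The Kolmogorov distance between the law of $S_x$ and $\mathcal N(n\mu_W,\sigma_W^2\ell^2)$ is at most $C_0\beta_W/(\sigma_W^3\ell)$, where $C_0\ge1$ is an absolute constant.
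\end{lemma}

The second is a local limit theorem. It is proved in the Appendix by the method of Stone \cite{St}.

\begin{lemma}\label{local}
Let the laws $\rho_n$ have bounded third absolute moments and converge weakly to a law $\pi$ with variance $\sigma^2>0$. Let $\theta_n$ be bounded, with $\theta_n\sqrt n\to\infty$. Assume that $\theta_n\to0$ or that $\pi$ is nonlattice. Consider either of the cases:

(i) $Z_n$ is a sum of $k$ i.i.d.\ variables with law $\rho_n$, where $n/2\le k\le n$, and $V_n:=\sigma^2k$;

(ii) $Z_n=S_x$ for a uniform split of a pool with $L_W=\rho_n$, where $m\le n$ and $m/n\to\varepsilon>0$, and $V_n:=\sigma^2nm/N$.

Then, uniformly in $u$,
\[
\theta_n\sqrt{V_n}\;Ef(\theta_n(Z_n-u))=\nn\Big(\frac{u-EZ_n}{\sqrt{V_n}}\Big)+o(1).
\]
\end{lemma}

The third is the source of exactness. Let $w$ and $r$ be nonnegative symmetric functions on $\X^n$ and $\X^m$ such that
\begin{equation}\label{valid}
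\langle w(x)\,r(D)\rangle_W\le1\qquad\text{for every pool }W.
\end{equation}
A \emph{trial} draws a pool i.i.d.\ from a law $\rho$ and selects the split $(x,D)$ with probability $w(x)r(D)/\binom Nn$. It then returns $x$ in a uniformly random order. With the remaining probability it fails.

\begin{lemma}\label{trial}
The trial succeeds with an output in the set $G$ with probability $\int r\,d\rho^m\cdot\int_Gw\,d\rho^n$.
\end{lemma}

\begin{proof}
For each choice of the positions and of the order of $x$, the pair $(x,D)$ has law $\rho^n\otimes\rho^m$. Average over these choices.
\end{proof}

We always arrange that $w\rho^n$ is proportional to $\Pc$. The first success in a sequence of independent trials then has law $\Pc$. This remains true when the parameters of each trial are computed from preliminary draws.

\subsection{Conditioning on an arbitrary event}

In this subsection and the next, $\X$ is a Polish space and $\En$ is any symmetric Borel subset of $\X^n$. Let $\En^{(j)}$ be the set of samples which can be moved into $\En$ by changing their first $j$ coordinates, and put
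\[
\Gamma:=\max_{1\le j\le n}\big(P(\En^{(j)})/P_n\big)^{1/j}.
\]

\begin{theorem}\label{general}
There is an exact sampler whose cost, at every $p$ with $P_n>0$, is at most $3n+24n^2(\Gamma-1)$.
\end{theorem}

\begin{proof}
Take $\rho=p$ and $w=\one_{\En}$, and set
\[
U(W):=\langle w\rangle_W,\qquad U^*(D):=\sup_{x'\in\X^n}U(x'\cup D),\qquad r:=1/U^*.
\]
Every split of $W$ has $U^*(D)\ge U(W)$, so (\ref{valid}) holds. Bound each term of the average $U(x'\cup D)$ by its own supremum over $x'$. By Lemma \ref{facts}(a),
\[
EU^*(D)\le P_n\,E\Gamma^J\le P_ne^{R/N},\qquad R:=n^2(\Gamma-1).
\]
By Lemma \ref{trial} and Jensen's inequality, the trial succeeds with probability at least $e^{-R/N}\ge1-R/N$.

Run trials with $N=n,2n,4n,\dots$ until one succeeds. Let $N^*\le\max(n,8R)$ be the first of these sizes which is at least $4R$. The sizes up to $N^*$ add up to at most $2N^*$, and the size $2^iN^*$ is reached with probability at most $4^{-i}$. The cost is thus at most $3N^*$.
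\end{proof}

\subsection{Lower bounds on the number of draws}

The following bounds hold at each individual law. They do not assume that the output consists of drawn values. The second one is a sequential Cram\'er--Rao inequality, in the spirit of Wolfowitz \cite{Wo}.

\begin{theorem}\label{lower}
Let $p$ be a law on $\X$ with $P_n>0$.

(i) Suppose that a sampler has total variation error at most $\eta\ge0$ at every law which charges $\En$. If $z\in\X$ is not an atom of $p$, then
\[
E_p\tau\ge(1-3\sqrt\eta)\,n\,h(z),\qquad h(z):=P\big((z,X_2,\dots,X_n)\in\En\big)/P_n.
\]

(ii) For every exact sampler and every bounded function $\varphi$,
\[
E_p\tau\cdot\Var_p\,\varphi\ge\Var_{\Pc}\sum_{i=1}^n\varphi(X_i).
\]
\end{theorem}

\begin{proof}
(i) Assume $h(z)>0$. Given $\kappa>0$, define $\delta$ by $nh(z)\delta/(1-\delta)=\kappa$. Replace each draw independently by $z$ with probability $\delta$, and call the resulting law $q$. Under $q$, the event $\En$ occurs with exactly one coordinate equal to $z$ with probability $n\delta(1-\delta)^{n-1}h(z)P_n$. It occurs with no such coordinate with probability $(1-\delta)^nP_n$. Hence the conditioned sample contains $z$ with probability at least $\kappa/(1+\kappa)$ under $q$, and with probability $0$ under $p$.

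The runs of the sampler on the original and on the modified draws differ with probability at most $\delta E_p\tau$. Therefore
\[
\frac{\kappa}{1+\kappa}-2\eta\le\delta E_p\tau\le\frac{\kappa\,E_p\tau}{nh(z)}.
\]
Take $\kappa=\sqrt\eta$, or let $\kappa\to0$ if $\eta=0$.

(ii) Let $q$ be proportional to $e^{s\varphi}p$. Its conditioned law $\mathfrak Q_n$ is proportional to $e^{s\sum\varphi(x_i)}\Pc$. Wald's identity and the data processing inequality for the Kullback--Leibler divergence give
\[
KL(\Pc\,\|\,\mathfrak Q_n)\le E_p\tau\cdot KL(p\,\|\,q).
\]
Divide by $s^2/2$ and let $s\to0$.
\end{proof}

For the event (\ref{event}) on $\X=\mathbb R$, let $z\to\infty$ in (i). Every exact sampler then has cost at least $n/P_n$ at every $p$, so crude rejection is optimal. The proof only adds one atom to $p$. It therefore applies even when exactness is required only of laws which satisfy Cram\'er's condition. In this sense the truncation discussed in \cite{BR} cannot be avoided.

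\section{The pool sampling scheme for random walks}

In this section $\X=[-b,b]$ and $\En$ is the event (\ref{event}). For $\theta>0$, keeping each draw $X$ with probability $e^{\theta(X-b)}$ produces i.i.d.\ variables with law $\pi_\theta$. We call this \emph{thinning}. The mean number of draws per kept variable is
\[
H(\theta):=e^{\theta b}/\Phi(\theta)\in[1,e^{2\theta b}].
\]

\subsection{The algorithm}

Fix $\varepsilon\in(0,1]$ and let $m:=\lceil\varepsilon n\rceil$. Given $\theta>0$, put $\omega:=\theta\sqrt n$ and
\[
w(x):=f(\theta(S_x-na)),\qquad U(W):=\langle w\rangle_W.
\]
For every $\theta$, the measure $w\pi_\theta^n$ is proportional to $\Pc$. Call a pair $(x,D)$ \emph{regular} if
\[
0\le\theta(S_x-na)\le\sqrt\omega\qquad\text{and}\qquad\|L_D-L_{x\cup D}\|\le n^{-1/3}.
\]
With the convention $\sup\emptyset=0$, define
\begin{gather*}
B(D):=\sup\{U(x\cup D):(x,D)\text{ is regular}\},\\
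\gamma:=e^{-\sqrt\omega}+2Ne^{-2mn^{-2/3}},\qquad r(D):=\frac1{(1+\sqrt\gamma)(B(D)+\sqrt\gamma)}.
\end{gather*}
Condition (\ref{valid}) holds for every pool. Indeed, regular splits have $B(D)\ge U(W)$, so they contribute at most $1/(1+\sqrt\gamma)$. By Lemma \ref{facts}(b) the other splits contribute at most $\gamma$ to $\langle w\rangle_W$, hence at most $\sqrt\gamma/(1+\sqrt\gamma)$ to (\ref{valid}).

One round of the sampler goes as follows.

\begin{enumerate}
\item Take $m$ draws and solve $\sum_{i=1}^m(X_i-a)e^{\theta(X_i-a)}=0$. Go to step 4 unless there is a unique solution $\theta$ and it satisfies $1<e^{2\theta b}\le\sqrt n$.
\item Produce a pool of $n+m$ variables with law $\pi_\theta$ by thinning.
\item Run the trial defined by $w$ and $r$. If it succeeds, return its output.
\item Take $n$ fresh draws. Return them if they lie in $\En$, and otherwise start a new round.
\end{enumerate}

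\subsection{Asymptotic efficiency of the scheme}

We let $p$, $a$ and $b=b_n$ depend on $n$. Recall that $\pi_{\theta_n}$ has mean $a$, and write $H_n:=H(\theta_n)$. Consider the conditions
\[
(A)\quad\left\{
\begin{array}{l}
\theta_n\sqrt n\to\infty,\quad\theta_nb_n=O(1),\quad b_n=O(\log^2n);\\[2pt]
\pi_{\theta_n}\text{ has bounded third absolute moments and converges}\\
\qquad\text{weakly to a law }\pi\text{ with variance }\sigma^2>0;\\[2pt]
\theta_n\to0\text{ or }\pi\text{ is nonlattice,}
\end{array}\right.
\]
referred to as (A1), (A2) and (A3). They force $\theta_n$ to be bounded. For a fixed nondegenerate law on $[-b,b]$ they hold in the whole moderate range, where $a_n-EX_1\to0$ and $\sqrt n(a_n-EX_1)\to\infty$. In that range $H_n\to1$. For a fixed nonlattice law they also hold for each fixed $a$ strictly between $EX_1$ and the top of the support.

\begin{theorem}\label{main}
The sampler above is exact on $[-b,b]$, for all $n$ and $a$. Under (A),
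\begin{equation}\label{cost}
\limsup_{n\to\infty}\frac{E_p\tau}{nH_n}\le1+2\varepsilon.
\end{equation}
Conversely, consider any samplers whose total variation error tends to $0$ uniformly over the laws on $[-b_n,b_n]$. Under (A) they satisfy $\liminf E_p\tau/(nH_n)\ge1$.
\end{theorem}

\begin{proof}
Exactness follows from Lemma \ref{trial}. Step 4 guarantees termination.

\emph{The estimated twist.} Let $\widehat M(\theta)$ be the sum in step 1 divided by $m$. It is nondecreasing in $\theta$, and its expectation $M$ vanishes at $\theta_n$. For $|\theta-\theta_n|\le1/b$, the factor $e^{\theta(x-a)}$ and the density $d\pi_{\theta_n}/dp$ are bounded away from $0$ and $\infty$, by (A1). So (A2) gives $M'(\theta)\ge c$ and $\Var\,\widehat M(\theta)\le C/n$ in that range. Chebyshev's inequality at $\theta_n\pm\delta$ yields
\begin{equation}\label{pilot}
P(\text{there is no unique solution within }\delta\text{ of }\theta_n)\le\frac C{n\delta^2},\qquad0<\delta\le1/b.
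\end{equation}
Now $|(\log H)'|\le2b$, and $H(\theta)\le\sqrt n$ whenever step 2 is run. Take $\delta=\eta/b$ in (\ref{pilot}), with $\eta$ small. The expected number of draws in step 2 is at most
\[
N\big(e^{2\eta}H_n+Cb^2\eta^{-2}n^{-1/2}\big).
\]
Since $\eta$ is arbitrary, steps 1 and 2 together cost at most $(1+2\varepsilon+o(1))nH_n$. The rounds are i.i.d., so (\ref{cost}) follows once we show that step 3 returns an output with probability tending to $1$.

\emph{The probability of success.} By (\ref{pilot}) it is enough to treat a deterministic sequence $\theta=\theta_n+O(n^{-1/2})$. The density of $\pi_\theta$ with respect to $\pi_{\theta_n}$ then tends uniformly to $1$, so (A2) holds for $\pi_\theta$. The mean $\mu$ of $\pi_\theta$ is $a+O(n^{-1/2})$. Passing to a subsequence, assume that $\sqrt n(\mu-a)/\sigma\to u$. Lemma \ref{local}(i) gives
\begin{equation}\label{mass}
\int w\,d\pi_\theta^n=\frac{\nn(u)+o(1)}{\theta\sigma\sqrt n}.
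\end{equation}

Let $D$ have law $\pi_\theta^m$ and empirical mean $\bar D$. Then $\zeta_n:=\sqrt m(\bar D-a)/\sigma$ converges in law to $\mathcal N(u\sqrt\varepsilon,1)$. With probability tending to $1$ we have $\|L_D-\pi_\theta\|\le n^{-1/3}$. On this event let $(x,D)$ be any regular pair, and put $W=x\cup D$. Then $\|L_W-\pi_\theta\|\le2n^{-1/3}$. As $b_n=O(\log^2n)$, every sequence of such pools satisfies the hypotheses of Lemma \ref{local}(ii). The lemma therefore holds uniformly over them. Regularity also gives $0\le S_x-na\le\sqrt{n/\omega}=o(\sqrt n)$, whence
\[
\frac{n\mu_W-na}{\sigma\sqrt{nm/N}}=\zeta_n\sqrt{n/N}+o(1).
\]
Since $\omega\sqrt\gamma\to0$, we conclude that
\begin{equation}\label{Bbound}
\theta\sigma\sqrt{nm/N}\,\big(B(D)+\sqrt\gamma\big)\le\nn\big(\zeta_n/\sqrt{1+\varepsilon}\big)+o_P(1).
\end{equation}
Combine Lemma \ref{trial}, (\ref{mass}), (\ref{Bbound}) and Fatou's lemma. The lower limit of the probability of success is at least
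\[
\nn(u)\sqrt{\frac\varepsilon{1+\varepsilon}}\int\frac{\nn(\zeta-u\sqrt\varepsilon)}{\nn(\zeta/\sqrt{1+\varepsilon})}\,d\zeta .
\]
The integrand is $\exp\big(-\frac{\varepsilon\zeta^2}{2(1+\varepsilon)}+u\sqrt\varepsilon\,\zeta-\frac{\varepsilon u^2}2\big)$, and its integral is $\sqrt{2\pi(1+\varepsilon)/\varepsilon}\;e^{u^2/2}$. The whole expression equals $1$, whatever $u$ is. This proves (\ref{cost}).

\emph{The converse.} Choose $z\in[b-1/n,b]$ which is not an atom of $p$. By (\ref{twist}) with $\theta=\theta_n$, and Lemma \ref{local}(i),
\[
h(z)=\frac{e^{\theta_nz}}{\Phi(\theta_n)}\,\frac{y_{n-1}(na-z)}{y_n(na)}=H_n(1+o(1)).
\]
Apply Theorem \ref{lower}(i).
\end{proof}

The sum of the pool fluctuates on the scale $\sqrt n$, while the output must end within about $1/\theta$ of $na$. The last integral shows that an arbitrarily small fraction of discarded draws absorbs this fluctuation, together with the error made on $\theta_n$.

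The next statement covers the setting of \cite{BR}. It concerns all $n$ steps and requires no density.

\begin{corollary}\label{cramer}
Let $p$ be a fixed centered nondegenerate law on $\mathbb R$, with $\Phi$ finite near $0$. Assume $a_n\sqrt n\to\infty$ and $a_n\log^2n\to0$. Run the sampler with $b_n=\log^2n$, ignoring all draws outside $[-b_n,b_n]$. Its cost is at most $(1+2\varepsilon+o(1))n$, and its total variation error is $O(e^{-c\log^2n})$.
\end{corollary}

\begin{proof}
The law $p$ conditioned on $[-b_n,b_n]$ has mean $O(e^{-cb_n})$. Its twists with $|\theta|\le1/b_n$ have variances bounded away from $0$ and $\infty$. Its parameter $\theta_n$ is thus of the order of $a_n$. So (A) holds with $\pi=p$, and $H_n\to1$.

The output has the law $\Pc$ conditioned on $\max|X_i|\le b_n$. Let $\pi_\theta$ be the twist of $p$ itself with mean $a_n$. The density of $\Pc$ with respect to $\pi_\theta^n$ is at most $1/y_n(na_n)=O(\sqrt n)$, by Lemma \ref{local}(i). The error is therefore at most $Cn^{3/2}\pi_\theta(|X_1|>b_n)=O(e^{-cb_n})$.
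\end{proof}

\subsection{Remarks on the implementation}

Neither the supremum $B$ nor the list of all splits has to be computed. We use Huber's Bernoulli factory \cite{Hu}. Given $K>1$, $\eta\in(0,1)$ and a coin with unknown success probability $q\le(1-\eta)/K$, it produces a coin with success probability $Kq$ from $O(K/\eta)$ tosses on average. Below, an operation is an arithmetic operation, a comparison, the evaluation of an elementary function or the drawing of a uniform variable.

\begin{proposition}\label{time}
There is an exact sampler on $[-b,b]$ which, under (A1) and (A2), has cost $O(n)$ and performs $O(n^{3/2}\log n)$ operations on average. It satisfies (\ref{cost}) when $\theta_n\to0$.
\end{proposition}

\begin{proof}
Solve the equation in step 1 by bisection, to accuracy $1/n$. The function $f$ has total variation $2$, and $|\nn'|\le1$. So Lemma \ref{facts}(c) gives
\[
U(W)\le\frac1{\theta\sigma_W\ell}\Big[\nn\Big(\frac{n(\mu_W-a)}{\sigma_W\ell}\Big)+\frac1{\theta\sigma_W\ell}\Big]+\frac{2C_0\beta_W}{\sigma_W^3\ell}.
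\]
For a regular pair, $n\mu_W$ lies in an explicit interval of length at most $\sqrt{n/\omega}$ determined by $D$. Likewise $\sigma_W^2$ and $\beta_W$ lie within $O(b^2n^{-1/3})$ and $O(b^3n^{-1/3})$ of their values for $D$. Replace each occurrence of these quantities by its least favourable value, and cap the result at $1$. This defines a function $B'\ge\max(B,n^{-1/2})$ of $D$, computable in $O(n)$ operations. Use it in place of $B$. Then (\ref{valid}) still holds, and $wr\le\sqrt n$.

Let $\theta=\theta_n+O(n^{-1/2})$ as before. If $\theta_n\to0$, then $B'$ satisfies (\ref{Bbound}), and the proof of (\ref{cost}) is unchanged. If $\theta_n\ge c$, then $B'(D)=O_P(n^{-1/2})$. Moreover $\int w\,d\pi_\theta^n\ge cn^{-1/2}$, by the Berry--Esseen theorem on $[na,na+R]$ with $R$ large and fixed. Arguing along subsequences, the probability of success is always bounded below.

It remains to select the split. Let $Q:=\langle wr\rangle_W\le1$. A toss consists in drawing a uniform split and accepting it with probability $wr/\sqrt n$. It succeeds with probability $Q/\sqrt n$. With $\eta=1/(2+\log n)$, the factory gives an event of probability $(1-\eta)Q$. On this event, toss again until a split is accepted, and select that split. This realizes the trial with $(1-\eta)r$ in place of $r$, from $O(\sqrt n\log n)$ tosses on average.
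\end{proof}

\subsection{The cost of estimating $P_n$}

Put $g:=d\pi_{\theta_n}/dp-1$ and $\chi_n^2:=\int g^2dp$. Under (A) the function $1+g$ is bounded away from $0$ and $\infty$, and $\chi_n^2$ is of the order of $\theta_n^2$. By (\ref{twist}) and Lemma \ref{local}, $n^2\chi_n^2$ is then of the order of $n\log(1/P_n)$. As in \cite{BR}, the relative accuracy of an unbiased estimate $\widehat P$ is $RE(\widehat P):=\Var\,\widehat P/P_n^2$.

\begin{theorem}\label{estim}
Assume (A).

(i) Let $n^2\chi_n^2/N\to v\in(0,\infty)$. Given $N$ draws from $p$, let $U$ be the proportion of their $n$-subsets which lie in $\En$. Then $U$ is unbiased and $RE(U)\to e^v-1$. Every estimate from $N$ draws which is unbiased for all laws on $[-b,b]$ has $\liminf RE\ge e^v-1$.

(ii) No procedure with $E_p\tau=o(n^2\chi_n^2)$ estimates $P_n$ within a fixed factor, with probability at least $2/3$, for all laws on $[-b,b]$.
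\end{theorem}

\begin{proof}
Take $\theta=\theta_n$ and $\omega=\theta_n\sqrt n$. Lemma \ref{local} gives $1/y_n(na)=O(\omega)$.

Two $n$-subsets which share $j$ draws both lie in $\En$ with some probability $c_jP_n^2$. Thus $EU^2/P_n^2=Ec_J$, with $J$ as in Lemma \ref{facts}(a). Condition on the shared draws and use (\ref{twist}) to obtain
\[
c_j\le(1+\chi_n^2)^j\,\sup_u\big(y_{n-j}(u)/y_n(na)\big)^2.
\]
Fix $\eta\in(0,1/2)$. By Lemma \ref{local}(i) the supremum is at most $(1-\eta)^{-1}+o(1)$, uniformly in $j\le\eta n$. For all $j$ it is $O(n)$. Since $n/N\to0$, Lemma \ref{facts}(a) gives $E(1+\chi_n^2)^J\le e^{v+o(1)}$ and
\[
E\big[(1+\chi_n^2)^J;\,J>\eta n\big]\le e^{-\eta n}E\big(e(1+\chi_n^2)\big)^J\le e^{-\eta n+o(n)}.
\]
Letting $\eta\to0$, we get $\limsup RE(U)\le e^v-1$.

For the lower bounds fix $v>0$. Put $s:=v/(n\chi_n^2)\to0$ and $q:=(1+sg)p$. Under $\pi_\theta^n$, the variable $Y:=\sum_{i=1}^n\log(1+sg(X_i))$ has mean $v+O(\omega^{-2})$ and variance $O(\omega^{-2})$. The density of $\Pc$ with respect to $\pi_\theta^n$ is $O(\omega)$. Hence $Y\to v$ in $\Pc$-probability, and
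\[
q^n(\En)/P_n=E_{\Pc}e^Y\ge e^v-o(1).
\]
For an unbiased estimate from $N$ draws, the Cauchy--Schwarz inequality now gives
\[
RE\ge\frac{(q^n(\En)/P_n-1)^2}{(1+s^2\chi_n^2)^N-1}\ge e^v-1-o(1),
\]
because $Ns^2\chi_n^2\to v$. This proves (i).

Finally $KL(p\,\|\,q)=O(1/(n^2\chi_n^2))$. In case (ii), Wald's identity and Pinsker's inequality show that the laws of the output under $p$ and under $q$ merge in total variation. This holds for every $v$, which proves (ii).
\end{proof}

\section{Exact sampling for M-estimators and other statistics}

Let $\psi(x,t)$ be bounded, and nonincreasing and left continuous in $t$. Define the M-estimator $T_n:=\sup\{t:\sum_i\psi(X_i,t)\ge0\}$. Then
\[
\{T_n\ge a\}=\Big\{\sum_i\psi(X_i,a)\ge0\Big\}.
\]
Apply the scheme of Section 3 to the values $\psi(X_i,a)$, and return the corresponding observations. Lemma \ref{trial} holds on any space, so the result is exact. It satisfies (\ref{cost}) whenever the law of $\psi(X_1,a)$ satisfies (A) at the level $0$. No linearization of $T_n$ is involved.

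After scaling, the next statement applies to L-estimators with bounded weights on bounded data, to U-statistics with bounded kernels, and to the Kolmogorov--Smirnov statistic.

\begin{corollary}
Let $T_n$ be a symmetric statistic which moves by at most $1/n$ when one observation is changed. Let $L:=-\log P(T_n\ge a_0)<\infty$ and $\eta>0$. For all $a\le a_0$ outside a set of Lebesgue measure at most $\eta$, the sampler of Theorem \ref{general} for the event $\{T_n\ge a\}$ has cost at most $3n+24n^2(e^{2L/(\eta n)}-1)$.
\end{corollary}

\begin{proof}
The function $G(a):=-\log P(T_n\ge a)$ increases from $0$ to $L$ on $(-\infty,a_0]$. Since $\En^{(j)}\subset\{T_n\ge a-j/n\}$, we have
\[
n\log\Gamma\le\sup_{u<a}\frac{G(a)-G(u)}{a-u}.
\]
By the Hardy--Littlewood maximal inequality, the right side exceeds $2L/\eta$ on a set of measure at most $\eta$.
\end{proof}

For large deviations this bound is $O(n^2)$, and that order can be necessary. If $p$ is symmetric and $\En=\{|S_n|\ge na\}$, then Theorem \ref{lower}(ii) gives $E_p\tau\ge n^2a^2/\Var\,X_1$. For smooth functions of a vector mean we can say when this happens.

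Let $\X$ be the closed ball of radius $b$ about the origin in $\mathbb R^d$. Let $F$ be a fixed closed set and $\En:=\{S_n/n\in F\}$. Let $p$ be fixed, with nonsingular covariance. Write $\Lambda:=\log\Phi$ and let $I$ be its Legendre transform. Assume that there are distinct \emph{dominating points} $z_i=\nabla\Lambda(\theta_i)$, $1\le i\le k$, with a common value $I(z_i)=I^*>0$, such that
\[
(C)\quad\left\{
\begin{array}{l}
I(z)\ge I^*+c\min_i|z-z_i|^2\text{ for all }z\in F;\\[2pt]
\text{each }z_i\text{ is on the boundary of an open ball contained in }F.
\end{array}\right.
\]
Condition (C1) says that the minima of $I$ on $F$ are nondegenerate. Condition (C2) holds if $F$ is a domain with $C^2$ boundary near these points. The set $F$ need not be convex.

\begin{theorem}\label{dichotomy}
There is an exact sampler, depending only on $n$, $b$ and $F$, whose cost is $O(n)$ whenever (C) holds with $k=1$. If (C) holds with $k\ge2$, then every exact sampler has cost at least $cn^2$ for large $n$, and the sampler of Theorem \ref{general} has cost $O(n^2)$.
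\end{theorem}

The proof is given in the Appendix. We have not determined the optimal constants in this theorem.

\section{Appendix}

\subsection{Proof of Lemma \protect\ref{local}}

Hats denote characteristic functions here. Let $\Xi$ be such that $|\hat\pi(\xi)|<1$ for $0<|\xi|\le\Xi$. Every small $\Xi$ qualifies, and every $\Xi$ does if $\pi$ is nonlattice. The function
\[
(\xi,\rho)\mapsto\iint\min\big\{1,\ \xi^{-2}(1-\cos\xi(t-t'))\big\}\,\rho(dt)\rho(dt'),
\]
extended by continuity at $\xi=0$, is jointly continuous for the weak topology. It is positive on $[-\Xi,\Xi]\times\{\pi\}$. Hence $1-|\hat\rho(\xi)|^2\ge c\xi^2$ for $|\xi|\le\Xi$ and all $\rho$ in a weak neighbourhood of $\pi$. We claim that for large $n$
\begin{equation}\label{cf}
|Ee^{i\xi Z_n}|\le e^{-cn\xi^2},\qquad|\xi|\le\Xi.
\end{equation}
This is immediate in case (i).

In case (ii), generate the split as follows. Draw $\lfloor\delta n\rfloor\le m$ disjoint pairs one after the other. In each pair, a fair coin sends one point to $x$ and the other to $D$. Then complete the split uniformly. When we average over the coins, a pair $(t,t')$ contributes a factor of modulus
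\[
|\cos(\xi(t-t')/2)|\le1-\tfrac14(1-\cos\xi(t-t')).
\]
The empirical law of the unused points stays within $2\delta$ of $\rho_n$ in total variation. For small $\delta$ it thus stays in the neighbourhood above. Given the earlier pairs, each modulus then has mean at most $1-c\xi^2/4$. This proves (\ref{cf}).

Put $Z:=\theta_n(Z_n-EZ_n)$, $s_n:=\theta_n\sqrt{V_n}\to\infty$ and $y(u):=Ef(Z-u)$. Then $Z/s_n$ is asymptotically standard normal, by Lyapunov's theorem or by Lemma \ref{facts}(c). Under either alternative in the hypothesis, (\ref{cf}) gives $|Ee^{i\xi Z}|\le e^{-cs_n^2\xi^2}$ on every fixed interval $|\xi|\le T$, for large $n$.

Let $K$ be the Fej\'er density with Fourier transform $(1-|\xi|/T)_+$. By Fourier inversion and dominated convergence, uniformly in $u$,
\[
s_n(y*K)(u)=\frac1{2\pi}\int\frac{(1-|\xi|/(Ts_n))_+}{1+i\xi/s_n}\,Ee^{i\xi(Z-u)/s_n}\,d\xi=\nn(u/s_n)+o(1).
\]
The mass $\kappa$ of $K$ outside $[-\lambda,\lambda]$ is at most $4/(\pi T\lambda)$. Since $y(u-t)\ge e^{-t}y(u)$ for $t\ge0$,
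\[
(1-\kappa)e^{-2\lambda}y(u)\le(y*K)(u-\lambda),\qquad(y*K)(u+\lambda)\le e^{2\lambda}y(u)+\kappa\sup y.
\]
The first inequality shows in particular that $s_n\sup y$ is bounded. Let $n\to\infty$, then $T\to\infty$, then $\lambda\to0$. We obtain $s_ny(u)=\nn(u/s_n)+o(1)$ uniformly in $u$, which is the claim.

\subsection{Proof of Theorem \protect\ref{dichotomy}}

We use the following consequence of the Berry--Esseen theorem. If $Z$ is a sum of independent, uniformly bounded variables and $\Var\,Z\ge cn$, then
\begin{equation}\label{anti}
\sup_uEf(Z-u)\le Cn^{-1/2}.
\end{equation}

\emph{A lower estimate.} By (C1), $z_i$ minimizes $I$ on the closure of the ball in (C2). The inner normal of that ball at $z_i$ is therefore $e_i=\theta_i/|\theta_i|$. For a large fixed $\alpha$ and large $n$, the set $nF$ contains the cylinder
\[
\{nz_i+te_i+v:\ \alpha\le t\le2\alpha,\ v\perp e_i,\ |v|^2\le n\}.
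\]
The Berry--Esseen theorem holds uniformly over convex sets with error $Cn^{-1/2}$ \cite{Be}. Under $\pi_{\theta_i}$, the sum $S_n$ thus falls in the cylinder with probability at least $(c\alpha-C)n^{-1/2}$. Returning to $p$, we get
\begin{equation}\label{low}
P\big(\En,\ |S_n/n-z_i|\le Cn^{-1/2}\big)\ge cn^{-1/2}e^{-nI^*}.
\end{equation}

\emph{A covering by half-spaces.} Let $I_R(z):=\max_{|\theta|\le R}(\theta\cdot z-\Lambda(\theta))$, with maximizer $\theta(z)$. The map $z\mapsto\theta(z)$ is Lipschitz, because $\Lambda$ is strongly convex on balls. The continuous functions $I_R$ increase to $I$, and they equal $I$ near each $z_i$ once $R>\max|\theta_i|$. By compactness we can fix an integer $R>\max|\theta_i|$ such that (C1) holds for $I_R$ on $F\cap\X$, with a smaller $c$.

Let $z\in F\cap\X$, let $z_i$ be the nearest dominating point, and put $\delta:=|z-z_i|$. Both $|\theta(z)-\theta_i|$ and $|z-\nabla\Lambda(\theta(z))|$ are at most $C\delta$. Round $\theta(z)$ to the nearest point $\theta$ of $n^{-1/2}\mathbb Z^d$. Then
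\[
\theta\cdot z-\Lambda(\theta)\ge I^*+c\delta^2-C\delta n^{-1/2}-C/n\ge I^*+c_0|\theta-\theta_i|^2-C/n
\]
for some $c_0>0$. The left side is at most $2b|\theta|$, so $|\theta|\ge c$. Let $\Theta$ be the set of grid points with $c\le|\theta|\le R+1$. We have shown that
\begin{equation}\label{cover}
\En\subset\bigcup_{i\le k,\ \theta\in\Theta}\{\theta\cdot S_n\ge u_{i,\theta}\},\qquad u_{i,\theta}:=n\Lambda(\theta)+nI^*+c_0n|\theta-\theta_i|^2-C.
\end{equation}

\emph{The case $k\ge2$.} Twisting and (\ref{anti}) give $P(\theta\cdot S_n\ge u)\le Cn^{-1/2}e^{n\Lambda(\theta)-u}$ for $\theta\in\Theta$ and all $u$. Changing $j$ observations moves $\theta\cdot S_n$ by at most $Cj$. Summing over (\ref{cover}), we find
\[
P(\En^{(j)})\le Ce^{Cj}n^{-1/2}e^{-nI^*},\qquad j\ge0.
\]
Together with (\ref{low}) this gives $\Gamma=O(1)$, so Theorem \ref{general} yields the cost $O(n^2)$. It also shows that, for each $i$, $S_n/n$ is within $Cn^{-1/2}$ of $z_i$ with $\Pc$-probability at least $c$. Theorem \ref{lower}(ii) with $\varphi(x)=(z_1-z_2)\cdot x$ then gives $E_p\tau\ge cn^2$.

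\emph{The sampler for $k=1$.} A trial has three integer parameters $R,\kappa\ge1$ and $K\ge2$.
\begin{enumerate}
\item Take $n$ draws, with empirical log-Laplace transform $\widehat\Lambda$. Let $\hat z$ minimize $\widehat I(z):=\max_{|\theta|\le R}(\theta\cdot z-\widehat\Lambda(\theta))$ on $F\cap\X$, and let $\hat\theta$ be a maximizer at $\hat z$.
\item Keeping draws with probability $e^{\hat\theta\cdot X-|\hat\theta|b}$, produce a sample $D_0$ of size $n$ and a pool of size $N=Kn$, both from $\pi_{\hat\theta}$.
\item Let $\mathcal D$ be the set of those $D$ whose empirical covariance is at least $\kappa^{-1}\mathrm{Id}$ and whose empirical Laplace transform satisfies
\[
|\Phi_D(\lambda)-\Phi_{D_0}(\lambda)|\le\kappa|\lambda|n^{-1/2}\qquad\text{for }|\lambda|\le2R+1.
\]
Use $w:=\one_{\En}e^{-\hat\theta\cdot S_x}$ and $r:=\one_{\mathcal D}/M$, where $M:=\sup_W\langle w\one_{\mathcal D}\rangle_W$. The trial fails if $M=0$.
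\end{enumerate}
Each round draws $(R,\kappa,K)$ from a fixed law which charges every triple and makes $Ke^{2Rb}$ integrable. It runs this trial and, on failure, one crude trial. The sampler is exact by Lemma \ref{trial}, and a round costs $O(n)$. It suffices to find one triple whose probability of success is bounded below. Take $R$ as in (\ref{cover}).

\emph{The preliminary draws.} Consider at least $n$ i.i.d.\ draws from any law on $\X$. The error on the moment tensor of order $j$ has expected Euclidean norm at most $b^jn^{-1/2}$. Expanding the exponential, the empirical Laplace transform satisfies
\begin{equation}\label{emp}
E\sup_{|\lambda|\le R'}|\nabla\widehat\Phi(\lambda)-\nabla\Phi(\lambda)|\le be^{R'b}n^{-1/2}.
\end{equation}
So with probability at least $1/2$, the function $\Delta:=\widehat\Lambda-\Lambda$ has gradient at most $Cn^{-1/2}$ on $|\theta|\le R$. On this event, with $\delta:=|\hat z-z_1|$,
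\[
I^*+c\delta^2-\Delta(\theta_1)-C\delta n^{-1/2}\le\widehat I(\hat z)\le\widehat I(z_1)\le I^*-\Delta(\theta_1)+C/n.
\]
The first inequality comes from the choice $\theta=\theta(\hat z)$, and the last from strong convexity. Thus $\delta\le Cn^{-1/2}$. Strong convexity also gives $|\hat\theta-\theta(\hat z)|\le Cn^{-1/2}$, and hence $|\hat\theta-\theta_1|\le Cn^{-1/2}$.

By (\ref{emp}) we can fix $\kappa$, independently of $K$, with the following property for large $n$. With probability at least $1/2$, the function $\Phi_{D_0}$ is within $\frac\kappa2|\lambda|n^{-1/2}$ of the Laplace transform of $\pi_{\hat\theta}$ on $|\lambda|\le2R+1$, and in that case $\pi_{\hat\theta}^m(\mathcal D)\ge1/2$. We work on these events from now on.

\emph{The bound on $M$.} Fix $\theta\in\Theta$. Put $\lambda:=\theta-\hat\theta$, $u:=u_{1,\theta}$ and
\[
g(t):=e^{\lambda\cdot t-\Lambda(\theta)+\Lambda(\hat\theta)}-1.
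\]
On $\X$ we have $|g|\le C_1|\lambda|$, where $C_1$ depends only on $R$ and $b$. For $D\in\mathcal D$, the mean of $g$ over $D$ is at most $C|\lambda|n^{-1/2}$. As $m=(K-1)n$,
\[
\one_{\{\theta\cdot S_x\ge u\}}e^{-\hat\theta\cdot S_x}\one_{\mathcal D}(D)\le e^{n\Lambda(\theta)-n\Lambda(\hat\theta)-u+C\sqrt n|\lambda|}\,\Psi(x,D),
\]
where
\[
\Psi(x,D):=f(\theta\cdot S_x-u)\prod_{t\in x}(1+g(t))\prod_{t\in D}e^{-g(t)/(K-1)}.
\]
We only need to bound $\langle\Psi\rangle_W$ for pools $W$ which have a split with $D\in\mathcal D$.

A uniform split is obtained by selecting each entry independently with probability $1/K$ and conditioning on $n$ selections. That event has probability at least $cn^{-1/2}$. Absorb the two products in $\Psi$ into the law of the selections. These stay independent, with probabilities in some interval $[c,1-c]$. Since $e^{-s}\le1-s+s^2$ for $s\ge-1$, the normalizing factor is
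\[
\prod_{t\in W}\Big(\frac{1+g(t)}K+\frac{K-1}Ke^{-g(t)/(K-1)}\Big)\le\exp\Big(\frac{C_1^2n|\lambda|^2}{K-1}\Big).
\]

The pool contains $cn$ disjoint pairs $(t,t')$ with $|\theta\cdot(t-t')|\ge c$. To see this, order a set $D\in\mathcal D$ along $\theta$ and pair its entries from the two ends. If few gaps exceeded a small constant, the variance of $\theta\cdot t$ on $D$ would be small, contrary to the definition of $\mathcal D$.

Condition on the number of selections in each such pair, and on all selections outside the pairs. This determines the total number selected, which equals $n$ with probability at most $Cn^{-1/2}$, by (\ref{anti}). Except with probability $e^{-cn}$, at least $cn$ pairs have exactly one selected entry. Then (\ref{anti}) bounds the conditional mean of $f(\theta\cdot S_x-u)$ by $Cn^{-1/2}$. Altogether
\[
\langle\Psi\rangle_W\le Cn^{-1/2}\exp\big(C_1^2n|\lambda|^2/(K-1)\big).
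\]
Summing over (\ref{cover}) gives
\[
M\le Cn^{-1/2}e^{-n\Lambda(\hat\theta)-nI^*}\sum_{\theta\in\Theta}\exp\Big(C\sqrt n|\lambda|+\frac{C_1^2n|\lambda|^2}{K-1}-c_0n|\theta-\theta_1|^2\Big).
\]
Choose $K$ with $C_1^2/(K-1)\le c_0/4$. Since $|\lambda|\le|\theta-\theta_1|+Cn^{-1/2}$, the sum is bounded. By Lemma \ref{trial}, the trial succeeds with probability $\pi_{\hat\theta}^m(\mathcal D)\,P_ne^{-n\Lambda(\hat\theta)}/M$. By (\ref{low}) this is at least $c$, which completes the proof.

\end{document}
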